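# Instance-Optimal Self-certified Tuple-Wise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes certificate for learning from all $m$-tuples of $n$ points treats the sample as $\lfloor n/m\rfloor$ independent examples. We determine how much the tuples are really worth. Our certificate replaces the empirical risk by the probabilities that $j$ random disjoint training tuples are all predicted correctly. It is never worse than the existing bound. Our main theorem shows that it is optimal for every bounded loss, every data distribution and every tuple size. Up to a logarithmic term in the complexity, no distribution-free certificate computed from the training losses can reach the same risk level with a constant fraction fewer points. The error terms depend neither on the domain nor on $m$. The proof shows that a shuffled list of independent tuples stays within bounded relative entropy of an i.i.d. sample, however many and however long the tuples are. For fixed $m$ we attain the optimum in polynomial time. The optimal certified gap can be as small as the square of the existing one.

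**Keywords:** Tuple-wise Learning · PAC-Bayes · U-statistics · Instance Optimality

## 1 Introduction and Related Work

In metric learning, ranking and person re-identification (Re-ID), the loss is evaluated on tuples of $m\ge2$ points. A sample of $n$ points supplies $\binom nm$ training tuples, which overlap heavily. Zhou, Lei and Kabán [32] asked how to get the most out of such data. They proposed self-certified learning, in which one sample both trains the predictor and bounds its risk. Their certificate is a PAC-Bayes-kl bound with sample size $\lfloor n/m\rfloor$, and they conclude that the sample complexity grows with the tuple size.

An upper bound cannot settle this question. The same guarantee follows from $\lfloor n/m\rfloor$ disjoint tuples, so it gives no credit to all the other tuples. What is the best certificate that the full set of tuples supports, and how does it depend on $m$?

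We answer this for each individual learning problem. Our contributions are as follows:

- We give a tuple-wise PAC-Bayes bound and prove that it is instance-optimal. Certifying a risk below $p$ at complexity $t$ takes $(1+o(1))\,t/J$ points, where $J$ is the value of a convex program determined by the loss, the distribution and $p$. The $o(1)$ is uniform over losses, distributions and tuple sizes.
- For fixed $m$, we give a polynomial-time randomized certificate that is valid at every sample size and attains the same optimum.
- We identify the price of the tuple size. The optimal certified gap is $\sigma\sqrt{2t/n}+O(mt/n)$, where $\sigma^2/n$ is the asymptotic variance of the empirical risk. A term of order $mt/n$ is unavoidable in every problem. The order $\sqrt{mt/n}$ in [32] is needed only when $\sigma^2$ is of order $m$.

Section 1.1 reviews related work and Sect. 2 sets up the notation. Section 3 states the main results, Sect. 4 applies them to the role of the tuple size, and Sect. 5 concludes. All proofs are in Appendix A.

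### 1.1 Related Work

The factor $\lfloor n/m\rfloor$ comes from Hoeffding's representation of a U-statistic as an average of i.i.d. means [15]. Such block arguments underlie [32], the chromatic PAC-Bayes bounds [25] and recent analyses of contrastive learning [13]. The floor can be removed [1], and the structure of particular losses can be exploited [9]. Bernstein-type inequalities [2,22,24] adapt to the variance, and have been extended to growing $m$ [23]. They describe the leading term for small deviations, but not the optimal certificate.

For $m=1$ the optimum is known. It is governed by a minimal relative entropy [17], and is attained by betting on the losses [31], also in PAC-Bayes form [18]. The general duality between bets and minimal relative entropy is developed in [10]. On a fixed finite domain, relative-entropy neighbourhoods of the empirical distribution are optimal for general functionals [16,29], but the error grows with the size of the domain. Large deviation principles for U-statistics [8] fix the kernel and let $n\to\infty$. We know of no earlier finite-sample certificate that is instance-optimal on general domains, even for pairs.

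Several of our tools have precedents.

- For $m=1$ our statistic consists of the elementary symmetric polynomials used in [27]. Averaging products of bets is standard [30], and the validity of our bound is easy. The new content is its optimality.
- Shuffled pairs were studied in [4,12], and related permutation mixtures in [11]. Lemma 1 treats all tuple sizes uniformly.
- Our statistic counts matchings in a hypergraph. Entropy formulas for such counts [7,19] fix $m$ and have an error $o(n)$ in the exponent. We need an error that is small relative to $nJ$, which can be far below $n$.
- Lemma 2 uses a sequential coupling in the style of Marton [21]. It plays the role that reverse hypercontractivity plays in [20].
- The weights in Lemma 3 solve a multi-marginal Schrödinger system [6]. Our algorithm adapts importance sampling for permanents [5], and controls its weights by strong convexity, as in [26].

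## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on a standard Borel space $\mathcal Z$. Let $2\le m\le n$ and $k=\lfloor n/m\rfloor$. Each hypothesis $h$ has a measurable loss $\ell(h,\cdot):\mathcal Z^m\to[0,1]$. We take the loss to be symmetric, since averaging over the orderings of a tuple does not change the risk. The risk and empirical risk are

$$R(h)=\mathbb E\,\ell(h,z_1,\dots,z_m),\qquad R_S(h)=\binom nm^{-1}\sum_c\ell(h,z_c),$$

where $c$ runs over the $m$-subsets of $\{1,\dots,n\}$. We write $g=1-\ell(h,\cdot)$ for the accuracy, $\mathbb P$ for a prior and $\mathbb Q$ for a posterior. Let $\mathrm{kl}_+(q\|p)$ be the binary relative entropy if $q<p$, and $0$ otherwise. The bound of [32] states that, with probability at least $1-\delta$, for all $\mathbb Q$,

$$k\;\mathrm{kl}_+\big(\mathbb E_{\mathbb Q}R_S(h)\,\big\|\,\mathbb E_{\mathbb Q}R(h)\big)\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac{\binom nm+1}{\delta}.\tag{1}$$

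### 2.1 Tuple-Wise Learning via Disjoint Tuples

Order the sample uniformly at random and cut it into consecutive tuples $c_1,\dots,c_k$. Write $\mathbb E_\pi$ for the average over this ordering. Define

$$M_j=\mathbb E_\pi\prod_{i=1}^j g(z_{c_i}),\qquad \Phi_S(h,p)=\max_{0\le j\le k}\ \ln\frac{M_j}{(1-p)^j},\tag{2}$$

with $M_0=1$ and with the value at $p=1$ given by the limit. For the 0–1 loss, $M_j$ is the probability that $j$ random disjoint training tuples are all correct. We have $M_1=1-R_S(h)$, $\mathbb E M_j=(1-R(h))^j$ and $\Phi_S\ge0$.

For $a=1-p>0$ and $\theta\in[0,1]$, define the bet $b_\theta=1-\theta+\theta g/a$. Expanding the product gives, for every $l\le k$,

$$\mathbb E_\pi\prod_{i=1}^l b_\theta(z_{c_i})=\sum_{j=0}^l\binom lj\theta^j(1-\theta)^{l-j}\frac{M_j}{a^j}\le e^{\Phi_S(h,p)}.\tag{3}$$

Hoeffding's argument moves $\mathbb E_\pi$ into the exponent by Jensen's inequality. We keep it outside.

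### 2.2 Certificates and Their Information Limit

A *certificate of strength $t$* for the level $p$ is a possibly randomized rule that reads the table $(\ell(h,z_c))_c$ and may declare that $R(h)<p$. For every domain, loss and distribution with $R(h)\ge p$, it must do so with probability at most $e^{-t}$.

A distribution-free PAC-Bayes bound with complexity term $\ln\frac1{\mathbb P(h)}+\ln\frac1\delta=t$ gives such a rule. So does any bound, computed from the table, that holds with confidence $1-\delta$ uniformly over every class of $L$ hypotheses. Applying it to $L$ independent copies of a problem shows that its strength is at least $\ln L-\ln\ln\frac1{1-\delta}$.

Call a measurable $w:\mathcal Z\to(0,\infty)$ *feasible* if

$$\mathbb E\,w(z_1)\le1\qquad\text{and}\qquad\mathbb E\Big[g(z_1,\dots,z_m)\prod_{i=1}^m w(z_i)\Big]\le1-p,$$

and define

$$J(h,p)=\inf\{-\mathbb E\ln w(z_1):\ w\text{ feasible}\}.\tag{4}$$

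This is a convex program in $\ln w$. A constant $w$ shows that $mJ\le\ln\frac1{1-p}$.

To interpret $J$, add a point $\star$ to the domain and give loss $1$ to every tuple that contains it. This point stands for inputs of a kind never seen in training. A feasible $w$ defines the distribution

$$\mathcal D_w=w\mathcal D+(1-\mathbb Ew)\,\delta_\star,\tag{5}$$

under which the risk is at least $p$. Its cost in (4) is $\mathrm{KL}(\mathcal D\|\mathcal D_w)$. Thus $J$ is the information per *point* against the nearest problem in which the declaration would be false.

## 3 Main Results

Our main result is Theorem 1. It rests on two lemmas, whose constants involve neither the sample size nor the tuple size. The first says that shuffling hides almost all the dependence inside tuples.

**Lemma 1.** *Let $\gamma$ be a symmetric distribution on $\mathcal Z^m$ whose density with respect to some product distribution $\mu^m$ lies in $[1/W,B]$, where $W>1$. Let $\nu$ be its one-point marginal. Draw $l$ independent tuples from $\gamma$, and list their $lm$ points in uniformly random order. The law $P$ of this list satisfies*

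$$\mathrm{KL}(P\|\nu^{lm})\le2W^3B^2.$$

Without shuffling, the divergence would grow linearly in $l$. Bounded divergence does not by itself make an i.i.d. sample behave like $P$. The second lemma shows that skipping a small fraction of the points repairs this.

**Lemma 2.** *Let $0<\varepsilon\le1/4$ and $1\le N\le(1-2\varepsilon)n$. Let $G:\mathcal Z^N\to(0,\infty)$ be such that changing one argument changes $\ln G$ by at most $\Lambda$. Let $\bar G(S)$ be the average of $G$ over all ordered lists of $N$ points of $S$ with distinct indices. For distributions $\nu$ on $\mathcal Z$, $P$ on $\mathcal Z^N$ and $\Pi$ on $\mathcal Z^n$, put $\kappa=\mathrm{KL}(P\|\nu^N)+\mathrm{KL}(\Pi\|\nu^n)$. Then*

$$\mathbb E_\Pi\ln\bar G\ \ge\ \mathbb E_P\ln G-\frac{(12+3\Lambda)\kappa}{\varepsilon}-\frac\Lambda4.$$

For $p,\eta\in(0,1)$ and $\varepsilon\in(0,1/4]$, set

$$\Lambda=\ln\frac1{\varepsilon(1-p)},\qquad\Delta=\frac{12\Lambda}{\varepsilon}\Big(\frac{2}{\varepsilon^3(1-p)^5}+\ln\frac2\eta\Big).\tag{6}$$

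These quantities do not depend on $n$, $m$, the domain, the loss or the distribution.

**Theorem 1.**

*(a) (Validity.) For any prior $\mathbb P$ independent of $S$ and any $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\forall\,\mathbb Q,\qquad\mathbb E_{h\sim\mathbb Q}\,\Phi_S\big(h,R(h)\big)\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac{k+1}{\delta}.\tag{7}$$

*Moreover, $\Phi_S(h,p)\ge k\,\mathrm{kl}_+(R_S(h)\|p)$ for all $S$, $h$ and $p$.*

*(b) (Attainment.) For every fixed $h$, with probability at least $1-\eta$, and also in expectation,*

$$\Phi_S(h,p)\ge(1-3\varepsilon)\,nJ(h,p)-\Delta.$$

*(c) (Optimality.) If $t\ge(1+3\varepsilon)\,nJ(h,p)+\Delta$, then every certificate of strength $t$ declares $R(h)<p$ with probability at most $\eta$.*

**Remark 1.** The rule that declares $R(h)<p$ when $\Phi_S(h,p)\ge t+\ln(k+1)$ has strength $t$. By (b), it succeeds with probability at least $1-\eta$ as soon as

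$$n\ge\frac{t+\ln(k+1)+\Delta}{(1-3\varepsilon)J}.$$

By (c), every certificate fails with that probability when $n\le(t-\Delta)/((1+3\varepsilon)J)$. Fix $p$ and $\eta$, and let $t\to\infty$ with $\ln k=o(t)$. The sample complexity of certification is then

$$n=(1+o(1))\,t/J(h,p),$$

even if $m$, the loss and the distribution vary with $t$. The choice $\varepsilon=t^{-1/5}$ makes the relative error $O(t^{-1/5}\ln t+t^{-1}\ln k)$. The large constant $\Delta$ enters only this comparison. It never enters the bound (7).

**Remark 2.** By convexity of $\mathrm{kl}_+$, the bound (7) implies (1). It is also optimal among PAC-Bayes inequalities obtained by change of measure. Let $\varphi$ be any function of the table with $\mathbb Ee^\varphi\le1$ whenever the risk is at least $p$. Comparing $\mathcal D^n$ with $\mathcal D_w^n$ gives $\mathbb E\varphi\le nJ(h,p)$. Part (b) matches this for every $h$, and hence on average under every fixed posterior.

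Parts (b) and (c) compare certificates one hypothesis at a time. They do not cover bounds that assume extra structure, such as a Lipschitz loss.

### 3.1 Turning the Bound into a Training Objective

On the event in (7), for all $\mathbb Q$ and all $\lambda>0$,

$$\mathbb E_{\mathbb Q}R(h)\le\mathbb E_{\mathbb Q}\sup_{p\in[0,1]}\{p-\lambda\Phi_S(h,p)\}+\lambda\Big(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac{k+1}\delta\Big).$$

The right side is an empirical term plus a KL penalty, and can be minimized over $\mathbb Q$. For a posterior concentrated on one hypothesis, (7) reads

$$R(h)\le1-\max_{1\le j\le k}\Big(\frac{\delta\,\mathbb P(h)\,M_j}{k+1}\Big)^{1/j}.$$

A learner that minimizes this expression certifies the level $p$ whenever some fixed $h$ meets the sample size condition of Remark 1 with $t=\ln\frac1{\delta\mathbb P(h)}$.

### 3.2 Computing the Bound

The number $M_j$ is a sum over exponentially many matchings. Algorithm 1 estimates the left side of (3) by importance sampling. The estimate is unbiased for any positive weights, so the weights can be fitted on the same sample.

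**Algorithm 1.** Randomized tuple-wise certificate

> **Inputs:** the loss table of $h$, $p\in(0,1)$ and $\varepsilon\in(0,1/4]$. Put $l=\lfloor(1-\varepsilon)n/m\rfloor$.
>
> **For** each $\theta\in\{0,\frac1n,\frac2n,\dots\}\cap[0,1-\varepsilon]$:
>
> 1. Find $\hat u\in[-\Lambda,\Lambda]^n$ that minimizes, to within $1/n$, the convex function
> $$F_S(u)=\frac1m\binom nm^{-1}\sum_cb_\theta(z_c)\,e^{\sum_{i\in c}u_i}-\frac1n\sum_{i=1}^nu_i.$$
> 2. For $s=1,\dots,l$, draw an $m$-subset $c_s$ of the $n_s=n-(s-1)m$ unused indices, with probability $\hat q_s(c)\propto b_\theta(z_c)\,e^{\sum_{i\in c}\hat u_i}$.
> 3. Put $X_\theta=\prod_{s=1}^l b_\theta(z_{c_s})\big/\big[\binom{n_s}m\hat q_s(c_s)\big]$.
>
> **Return** $\hat\Phi=\max\{0,\max_\theta\ln X_\theta\}$.

**Theorem 2.** *Fix $m$, $p$ and $\varepsilon$. Algorithm 1 uses $O(n^{m+2})$ arithmetic operations. If $R(h)\ge p$, then $\mathbb Ee^{\hat\Phi}\le n+1$. For every loss and distribution,*

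$$\mathbb E\hat\Phi\ge(1-3\varepsilon)\,nJ(h,p)-C,$$

*where $C$ depends only on $m$, $p$ and $\varepsilon$.*

Thus declaring $R(h)<p$ when $\hat\Phi\ge t+\ln(n+1)$ is a certificate of strength $t$. In expectation, $\hat\Phi$ attains the limit in Remark 2.

## 4 Application to the Price of the Tuple Size

By Theorem 1, the best level that can be certified at complexity $t$ is $R^*(r)$ with $r=(1+o(1))\,t/n$, where

$$R^*(r)=\sup\Big\{1-\mathbb E\Big[g\prod_{i=1}^mw(z_i)\Big]:\ w>0,\ \mathbb Ew\le1,\ -\mathbb E\ln w\le r\Big\}.$$

Write $R=R(h)$ and $\sigma^2=m^2\,\mathrm{Var}\big(\mathbb E[g\mid z_1]\big)$. Hoeffding's decomposition [14] gives $\sigma^2\le m\,\mathrm{Var}(g)\le mR(1-R)$.

**Proposition 1.** *For every $r>0$,*

$$\big|R^*(r)-R-\sigma\sqrt{2r}\big|\le3mr\qquad\text{and}\qquad R^*(r)-R\ge(1-R)(1-e^{-mr}).$$

For $p>R$ bounded away from $1$, in the regime of Remark 1, the number of points needed is therefore

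$$n=\Theta\Big(t\Big(\frac{\sigma^2}{(p-R)^2}+\frac m{p-R}\Big)\Big).$$

The growth with $m$ asserted in [32] is real, and no certificate avoids it in any problem. However, the unavoidable factor $m$ multiplies $1/(p-R)$. In (1) it multiplies $1/(p-R)^2$.

Two stylized Re-ID problems show both extremes. In each, a tuple has one query identity and $m-1$ distractors.

*Errors spread over all identities.* Suppose the predictor maps identities to $10m$ equally likely codes, and fails when a distractor shares the code of the query. Then $0.05\le R\le0.1$, and $\sigma=0$ by symmetry.

Whenever $\sigma=0$, the distribution $g\,\mathcal D^m/(1-R)$ has marginals $\mathcal D$. Jensen's inequality then shows that a constant $w$ is optimal in (4), so

$$J=\frac1m\ln\frac{1-R}{1-p}.$$

For $mt\le n$, the optimal gap is of order $mt/n$, whereas (1) gives $\sqrt{mt/n}$. As $p\downarrow R$, the bound (1) needs about $2R/(p-R)$ times more points than necessary.

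*Errors caused by a few identities.* Suppose the predictor fails exactly when the tuple meets a set of identities of mass $1/(10m)$. The risk is again about $0.1$, but now $\sigma^2$ is of order $m$. Here the gap $\sqrt{mt/n}$ is of the right order.

The empirical risk alone does not distinguish these two kinds of error. The numbers $M_j$ do.

## 5 Conclusions

We identified the optimal distribution-free certificate for tuple-wise learning, for each loss and distribution and uniformly in the tuple size. To first order, all the information lost by the $\lfloor n/m\rfloor$ argument is recovered by averaging the bets over all groupings before taking the logarithm. Since the loss is arbitrary, the result also gives tests with the optimal error exponent for any parameter estimated by a bounded U-statistic.

Two questions remain open. We do not know the optimal order of the remainder in Remark 1. Also, our polynomial-time guarantee is for fixed $m$, and we do not know whether the optimum can be attained in time polynomial in both $n$ and $m$.

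## A Proofs

We repeatedly use the change of measure inequality

$$\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f.\tag{8}$$

We first construct a bet and a distribution on tuples that nearly attain $J=J(h,p)$.

**Lemma 3.** *Let $a=1-p\in(0,1)$, $\varepsilon\in(0,1/4]$ and $W=1/(\varepsilon a)=e^\Lambda$. There are $\theta\in[0,1-\varepsilon]$ and $w:\mathcal Z\to[a,W]$ such that, with $V=-\mathbb E\ln w$:*

1. *The measure $\gamma=b_\theta\,w^{\otimes m}\,\mathcal D^m$ is a distribution whose one-point marginals are $\mathcal D$. Its density with respect to some product distribution $\mu^m$ lies in $[1/W,1/a]$.*
2. *The function $\tilde w=w\,e^{-\varepsilon V/(1-\varepsilon)}$ is feasible, and $(1-\varepsilon)J\le V\le J$.*
3. *For $\lambda=\varepsilon/(2+\Lambda)$, we have $\ln\mathbb Ew^{-\lambda}\le\lambda(1+\varepsilon)V$.*

*Proof.* On $\mathcal U=\{u\in L^2(\mathcal D):|u|\le\ln(2W)\}$ and for $\theta\in[0,1-\varepsilon]$, consider

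$$F(u,\theta)=\frac1m\Big(\mathbb E\big[b_\theta\,e^{u(z_1)+\dots+u(z_m)}\big]-1\Big)-\mathbb Eu.$$

The set $\mathcal U$ is convex and weakly compact. The function $F$ is affine in $\theta$. It is convex and norm-continuous in $u$, hence weakly lower semicontinuous. By the minimax theorem [28] it has a saddle point $(u,\theta)$. Put

$$w=e^u,\qquad s=\mathbb Ew,\qquad L(z)=\mathbb E\Big[b_\theta(z,z_2,\dots,z_m)\prod_{i\ge2}w(z_i)\Big].$$

The gradient of $F$ in $u$ is $wL-1$. So, almost everywhere, $w$ equals $1/L$ clipped to $[1/(2W),2W]$. Since $\varepsilon\le b_\theta\le1/a$, we have $\varepsilon s^{m-1}\le L\le s^{m-1}/a$. The values of $w$ are therefore within a factor $W$ of each other.

Neither end of the interval is reached on a set of positive measure. If $w=2W$ on such a set, then $s\ge1$ and $wL\ge2W\varepsilon>1$ there, which contradicts the clipping formula. If $w=1/(2W)$ on such a set, then $s\le1$ and $wL\le1/(2Wa)<1$ there, again a contradiction. Hence $wL=1$. This says that $\gamma$ is a distribution with marginals $\mathcal D$, and it gives $F(u,\theta)=V$.

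Let $A=\mathbb E[g\prod_iw(z_i)]$. The saddle inequalities $F(u,0)\le V$ and $F(u,1-\varepsilon)\le V$ give

$$s\le1,\qquad\varepsilon s^m+(1-\varepsilon)A/a\le1.$$

Take $\mu=w\mathcal D/s$. The density of $\gamma$ with respect to $\mu^m$ is $s^mb_\theta$. It integrates to $1$, so $s^m\ge a$, and it lies in $[\varepsilon a,1/a]$. Also $w=1/L\in[a,W]$, after a change on a null set. This proves item 1.

Jensen's inequality gives $V\ge-\ln s\ge0$, so $1-s^m\le mV$. Thus $A/a\le1+\varepsilon mV/(1-\varepsilon)$, and $\tilde w$ is feasible. Its cost is $V/(1-\varepsilon)$, so $(1-\varepsilon)J\le V$. Conversely, any feasible $w'$ of finite cost satisfies

$$1\ge\mathbb E\Big[b_\theta\prod_iw'(z_i)\Big]=\mathbb E_\gamma\prod_i\frac{w'(z_i)}{w(z_i)}\ge\exp\Big(m\,\mathbb E\ln\frac{w'}w\Big).$$

So $V\le J$, which proves item 2.

Finally let $\psi=-\ln w\le\Lambda$. For $x\le\Lambda$ we have $x^2\le(2+\Lambda)(e^{-x}-1+x)$. Hence $\mathbb E\psi^2\le(2+\Lambda)(s-1+V)\le(2+\Lambda)V$. Since $\lambda\psi\le1$,

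$$\mathbb Ee^{\lambda\psi}\le1+\lambda V+\lambda^2(2+\Lambda)V=1+\lambda(1+\varepsilon)V.\qquad\square$$

*Proof of Lemma 1.* Let $N=lm$, let $(Y_1,\dots,Y_N)$ be the list, and write $I$ for mutual information. By the chain rule and exchangeability,

$$\mathrm{KL}(P\|\nu^N)=\sum_{i=0}^{N-1}I(Y_1;Y_2,\dots,Y_{i+1}).$$

By symmetry we may take $Y_1=X_1$, where $(X_1,\dots,X_m)$ is the first tuple, and shuffle the other $N-1$ points.

Since $\gamma\ge\mu^m/W$, each of the other tuples can be generated as follows. With probability $1/W$ it is *plain* and is drawn from $\mu^m$. Otherwise it is drawn from the residual distribution. The number $T\sim\mathrm{Bin}(l-1,1/W)$ of plain tuples is independent of $Y_1$, so conditioning on it can only increase each mutual information. Let $\Sigma_\tau$ be the sum above, conditioned on $T=\tau$. Since $\mathbb E[1/(T+1)]\le W/l$, it suffices to show that

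$$\Sigma_\tau\le2W^2B^2\,l/(\tau+1).\tag{9}$$

*The case $\tau=0$.* Condition also on the ordering. The $i$-th term becomes $I(X_1;X_2,\dots,X_{d+1})$, where $d$ is the number of the points $X_2,\dots,X_m$ placed in positions $2,\dots,i+1$. The values $d=0,\dots,m-1$ split the $N$ values of $i$ into $m$ runs with exchangeable lengths. Each run therefore has mean length $l$, and

$$\Sigma_0\le l\,\mathrm{KL}(\gamma\|\nu^m)\le l\,\mathrm{KL}(\gamma\|\mu^m)\le l\ln B.$$

*The case $\tau\ge1$.* Let $Y'$ be a random ordering of $X_2,\dots,X_m$ together with the $\tau m$ plain points. Its length is $r=m-1+\tau m$. The list $(Y_2,\dots,Y_N)$ can be produced from $Y'$ and independent randomness, so $\Sigma_\tau\le N\,I(X_1;Y')$.

Let $f=d\gamma/d\mu^m$. With respect to $\mu^{r+1}$, the pair $(X_1,Y')$ has density

$$q(x,y)=\binom r{m-1}^{-1}\sum_{|c|=m-1}f(x,y_c).$$

Its marginal densities $q_1(x)$ and $q_2(y)$ are at least $1/W$. Bounding relative entropy by the $\chi^2$-divergence gives $I(X_1;Y')\le W^2\|q-q_1q_2\|^2$, with the norm of $L^2(\mu^{r+1})$.

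Write the orthogonal Hoeffding decomposition [14] of $f$ under $\mu^m$ as $f=1+\sum_{c\ne\emptyset}f_{|c|}(x_c)$. Put $v_d=\binom md\|f_d\|^2$ and $v=\sum_dv_d=\|f\|^2-1\le B-1$. We have

$$q-q_1-q_2+1=\sum_{d=2}^m\frac{\binom{m-1}{d-1}}{\binom r{d-1}}\sum_{|c|=d-1}f_d(x,y_c).$$

Use orthogonality and the bound $\binom{m-1}j/\binom rj\le((m-1)/r)^j\le(\tau+1)^{-j}$. Since $\tau\ge1$,

$$\|q-q_1-q_2+1\|^2\le\sum_{d=2}^m\frac dm\cdot\frac{v_d}{(\tau+1)^{d-1}}\le\frac{2v}{m(\tau+1)}.$$

In the same way, $\|q_1-1\|^2=v_1/m$ and $\|q_2-1\|^2\le v/(\tau+1)$. Now

$$q-q_1q_2=(q-q_1-q_2+1)-(q_1-1)(q_2-1),$$

so

$$\|q-q_1q_2\|^2\le\frac{2(2v+v^2)}{m(\tau+1)}\le\frac{2B^2}{m(\tau+1)}.$$

Multiplying by $NW^2$ gives (9). $\square$

*Proof of Lemma 2.* Assume $\kappa<\infty$. Symmetrizing $\Pi$ preserves $\mathbb E_\Pi\ln\bar G$ and does not increase $\kappa$, so we take $\Pi$ exchangeable.

For $\xi\in\{0,1\}^n$, list the points with $\xi_i=1$ in order, followed by those with $\xi_i=0$. Let $S_\xi$ be the first $N$ entries. Let $\beta$ be the law of $n$ independent Bernoulli$(1-\varepsilon)$ variables. The average of $\mathbb E_{\xi\sim\beta}G(S_\xi)$ over all orderings of $S$ is $\bar G(S)$. Apply Jensen's inequality, and then (8) conditionally on $S$. For any joint law $\Gamma$ of $(S,\xi)$ with $S\sim\Pi$, we obtain

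$$\mathbb E_\Pi\ln\bar G\ge\mathbb E_\Pi\ln\mathbb E_{\xi\sim\beta}G(S_\xi)\ge\mathbb E_\Gamma\ln G(S_\xi)-\mathrm{KL}(\Gamma\|\Pi\otimes\beta).\tag{10}$$

*The coupling.* We generate $S$, $\xi$ and an output list together. At step $i$, let $v$ be the $\nu$-density of the $\Pi$-conditional law of $z_i$ given $z_1,\dots,z_{i-1}$. Let $u$ be the $\nu$-density of the $P$-conditional law of the next output given the earlier outputs. Take $u=1$ once there are $N$ outputs. Put

$$\alpha=\min\{1,(1-\varepsilon)u/v\},\qquad\rho=\int\big((1-\varepsilon)u-v\big)_+\,d\nu.$$

Draw $z_i$ with density $v$. With probability $\alpha(z_i)$, set $\xi_i=1$ and output $z_i$. The complementary event has total probability $\varepsilon+\rho$. On that event:

- with probability $\rho/(\varepsilon+\rho)$, set $\xi_i=1$ and output a *substitute* with density $((1-\varepsilon)u-v)_+/\rho$;
- otherwise, set $\xi_i=0$ and output nothing.

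Given the past, $\xi_i=1$ with probability $1-\varepsilon$, and the output then has density $u$. If there are fewer than $N$ outputs after step $n$, complete the list using $P$. Thus $S\sim\Pi$, $\xi\sim\beta$, and the list $Y$ of the first $N$ outputs has law $P$.

Let $H_i=\int(\sqrt u-\sqrt v)^2d\nu$ at step $i$. Then $H_i\le2\,\mathrm{KL}(u\nu\|\nu)+2\,\mathrm{KL}(v\nu\|\nu)$. Each step produces an output with probability $1-\varepsilon$, so the chain rule for $P$ and $\Pi$ gives

$$\sum_i\mathbb EH_i\le2\kappa/(1-\varepsilon).\tag{11}$$

*The cost of selecting.* Given the past and $z_i$, the probability that $\xi_i=0$ is $(1-\alpha(z_i))\,\varepsilon/(\varepsilon+\rho)$. As a function of $z_i$ it has mean $\varepsilon$. Its variance is at most

$$\mathrm{Var}(\alpha)\le(1-\varepsilon)^2\int\min\{(u/v-1)^2,1\}\,v\,d\nu\le6(1-\varepsilon)^2H_i,$$

because $\min\{(x-1)^2,1\}\le6(\sqrt x-1)^2$. The binary relative entropy of $x$ from $\varepsilon$ is at most $(x-\varepsilon)^2/(\varepsilon(1-\varepsilon))$. Apply the chain rule in the order $z_1,\xi_1,z_2,\dots$, using convexity to average out the substitutes. The $z_i$ contribute nothing, and (11) gives

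$$\mathrm{KL}(\Gamma\|\Pi\otimes\beta)\le12\kappa/\varepsilon.$$

*The cost of substituting.* Where $u>v$,

$$(1-\varepsilon)u-v\le\frac{(u-v)^2}{4\varepsilon u}\le\frac{(\sqrt u-\sqrt v)^2}\varepsilon.$$

So $\rho\le H_i/\varepsilon$, and by (11) there are at most $3\kappa/\varepsilon$ substitutes in expectation.

The number of outputs added after step $n$ is at most $(X-\varepsilon n)_+$, where $X=\sum_i(1-\xi_i)-\varepsilon n$. Its mean is at most $\mathbb EX^2/(4\varepsilon n)\le1/4$. In all other positions $S_\xi$ and $Y$ agree. Therefore

$$\mathbb E_\Gamma\ln G(S_\xi)\ge\mathbb E_P\ln G-\Lambda(3\kappa/\varepsilon+1/4),$$

and (10) completes the proof. $\square$

We can now prove the main theorem.

*Proof of Theorem 1.* **(a)** Since $\mathbb EM_j=(1-R(h))^j$, we have $\mathbb Ee^{\Phi_S(h,p)}\le k+1$ whenever $R(h)\ge p$. This includes the case $R(h)=1$, where $\Phi_S=0$ almost surely. By Fubini's theorem and Markov's inequality, $\mathbb E_{h\sim\mathbb P}e^{\Phi_S(h,R(h))}\le(k+1)/\delta$ with probability at least $1-\delta$. Then (8) gives (7).

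For the second claim it suffices to consider $q=R_S(h)<p<1$. Take $\theta=1-q/p$. Concavity of the logarithm gives

$$\ln b_\theta\ge g\ln\frac{1-q}{1-p}+(1-g)\ln\frac qp,$$

with $0\ln0=0$. Jensen's inequality in (3), with $l=k$, yields $\Phi_S(h,p)\ge k\,\mathrm{kl}_+(q\|p)$.

**(b)** Take $\theta,w,\gamma,V$ from Lemma 3. Let $l=\lfloor(1-2\varepsilon)n/m\rfloor$ and $N=lm$, and recall that $mV\le mJ\le\Lambda$. If $l=0$, then $(1-3\varepsilon)nJ\le\Lambda\le\Delta$, and there is nothing to prove.

Otherwise, for $y\in\mathcal Z^N$ let $G(y)$ be the average of $\prod_{i=1}^lb_\theta(y_{c_i})$ over all orderings of $y$. A point occurs in one factor of each product, and $b_\theta\in[\varepsilon,1/a]$. So changing one point changes $\ln G$ by at most $\Lambda$. By (3), $\ln\bar G(S)\le\Phi_S(h,p)$.

Let $P$ be the law of $l$ independent $\gamma$-tuples, shuffled as in Lemma 1. Its density with respect to $\mathcal D^N$ is $G(y)\prod_iw(y_i)$, and its marginals are $\mathcal D$. Hence

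$$\mathbb E_P\ln G=\mathrm{KL}(P\|\mathcal D^N)+NV\ge\big((1-2\varepsilon)n-m\big)V\ge(1-3\varepsilon)nJ-\Lambda.$$

Lemma 1 with $B=1/a$ gives $\mathrm{KL}(P\|\mathcal D^N)\le2\varepsilon^{-3}a^{-5}$. We apply Lemma 2. Since $\Lambda\ge\ln4$, we have $12+3\Lambda\le11.7\Lambda$, which leaves room to absorb the additive terms $\Lambda+\Lambda/4$. For every $\Pi$ we obtain

$$\mathbb E_\Pi\Phi_S(h,p)\ge(1-3\varepsilon)nJ-\frac{12\Lambda}\varepsilon\Big(\frac2{\varepsilon^3a^5}+\mathrm{KL}(\Pi\|\mathcal D^n)\Big).\tag{12}$$

The choice $\Pi=\mathcal D^n$ gives the statement in expectation. Suppose the event $\{\Phi_S(h,p)<(1-3\varepsilon)nJ-\Delta\}$ had probability above $\eta$. Let $\Pi$ be $\mathcal D^n$ conditioned on it. Then $\mathrm{KL}(\Pi\|\mathcal D^n)<\ln(1/\eta)$, which contradicts (12).

**(c)** Take $\tilde w$ and $\lambda$ from Lemma 3, and put $y=(1+3\varepsilon)nJ+\lambda^{-1}\ln(2/\eta)$. By item 3 and Markov's inequality, with probability at least $1-\eta/2$,

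$$-\sum_{i=1}^n\ln\tilde w(z_i)\le\Big(1+\varepsilon+\frac\varepsilon{1-\varepsilon}\Big)nV+\frac{\ln(2/\eta)}\lambda\le y.$$

Let $E$ be the event that the certificate declares $R(h)<p$. Under the distribution $\mathcal D_{\tilde w}$ of (5), the risk is at least $p$, so $E$ has probability at most $e^{-t}$. Consequently

$$\Pr_{\mathcal D^n}(E)\le\frac\eta2+e^y\,\mathbb E_{\mathcal D^n}\Big[\mathbf 1_E\prod_{i=1}^n\tilde w(z_i)\Big]\le\frac\eta2+e^{y-t}\le\eta,$$

where the last step uses $\Delta\ge(1+\lambda^{-1})\ln(2/\eta)$. $\square$

*Proof of Theorem 2.* Throughout, $C$ denotes constants that depend only on $m,p,\varepsilon$. The case $l=0$ is trivial, so assume $l\ge1$, which implies $n>m$.

*Validity.* Given $S$, the variable $X_\theta$ is an unbiased importance sampling estimate of the left side of (3). Thus $\mathbb EX_\theta=(\mathbb Eb_\theta)^l\le1$ if $R(h)\ge p$. There are at most $n$ values of $\theta$, so $\mathbb Ee^{\hat\Phi}\le n+1$.

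*The fitted weights.* Let $\theta^*,w,V,\lambda$ come from Lemma 3, and put $\rho=b_{\theta^*}w^{\otimes m}$. Then $1/C\le\rho\le C$ and $\mathbb E[\rho\mid z_1]=1$. Consider a grid value $\theta$ within $1/n$ of $\theta^*$, so that $|\ln(b_\theta/b_{\theta^*})|\le C/n$. Put $u_i^*=\ln w(z_i)\in[-\Lambda,\Lambda]$, and use the norm $\|u\|^2=\frac1n\sum_iu_i^2$. For every $x\in\mathbb R^n$,

$$\|x\|^2\le\frac{m(n-m)}{n-1}\|x\|^2\le\binom nm^{-1}\sum_c\Big(\sum_{i\in c}x_i\Big)^2\le m^2\|x\|^2.$$

So the Hessian of $F_S$ on $[-\Lambda,\Lambda]^n$ lies between $1/C$ and $C$. Projected gradient descent completes step 1 in $O(\ln n)$ iterations. Each iteration, and each draw in step 2, costs $O(n^m)$ operations. This gives the running time.

Up to $C/n$, coordinate $i$ of $\nabla F_S(u^*)$ is the average of $\rho-1$ over the tuples containing $i$. Given $z_i$, this is a centred bounded U-statistic, with variance at most $C/n$. Strong convexity and $F_S(\hat u)\le F_S(u^*)+1/n$ give

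$$\mathbb E\|\hat u-u^*\|^2\le C\,\big(\mathbb E\|\nabla F_S(u^*)\|^2+1/n\big)\le C/n.\tag{13}$$

*The unused points.* Let $Z_s$ be the average of $\rho$ over the tuples available at step $s$. Let $q_s(c)=\rho(z_c)/[\binom{n_s}mZ_s]$, and define

$$D_s=\mathbb E\sum_{j\le s}\ln\frac{\binom{n_j}m\hat q_j(c_j)}{\rho(z_{c_j})}=\sum_{j\le s}\big(\mathbb E\,\mathrm{KL}(\hat q_j\|q_j)-\mathbb E\ln Z_j\big).$$

This is the relative entropy of the law of $(S,c_1,\dots,c_s)$ from the following reference law. The disjoint index sets are uniform, their tuples are independent with law $\gamma$, and all other points are i.i.d. from $\mathcal D$. By data processing, the points left after step $s$ are within relative entropy $D_s$ of an i.i.d. sample.

Both $\hat q_s$ and $q_s$ are within a factor $C$ of uniform. So $\mathrm{KL}(\hat q_s\|q_s)$ is at most $C$ times the mean squared difference of their unnormalized log-weights. Since $n_s\ge\varepsilon n$, (13) gives $\mathbb E\,\mathrm{KL}(\hat q_s\|q_s)\le C/n$.

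For $Z_s$ we use the following bound [3, Prop. 2.3]. Let $U$ be a U-statistic of $N$ i.i.d. points whose kernel has order $d$, is completely degenerate and is bounded by $1$. Then $\Pr(|U|\ge x)\le c_1\exp(-c_2Nx^{2/d})$, where $c_1,c_2>0$ depend only on $d$.

The Hoeffding decomposition of $\rho-1$ has only terms of order $d\ge2$. Hence $\mathbb E\exp(n_s|Z_s-1|/C)\le2$ when the available points are i.i.d. Under their actual law, (8) gives

$$-\mathbb E\ln Z_s\le C\,\mathbb E|Z_s-1|\le C(1+D_{s-1})/n.$$

Therefore $1+D_s\le(1+C/n)(1+D_{s-1})$, and $D_l\le C$.

*Conclusion.* Put $\psi=-\ln w$. The definitions of $X_\theta$ and $D_l$ give

$$\mathbb E\ln X_\theta\ge nV-\mathbb E\sum_{i\text{ unused}}\psi(z_i)-D_l-C.$$

At most $\varepsilon n+m$ points are unused. By (8) and item 3 of Lemma 3, the expected sum is at most $(1+\varepsilon)(\varepsilon n+m)V+D_l/\lambda$. Hence

$$\mathbb E\hat\Phi\ge(1-2\varepsilon)nV-C\ge(1-3\varepsilon)nJ-C.\qquad\square$$

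*Proof of Proposition 1.* The constant weight $w=e^{-r}$ gives the second inequality. If $2mr>1$, then both $R^*(r)-R$ and $\sigma\sqrt{2r}$ lie in $[0,3mr]$, because $\sigma^2\le m/4$. So assume $2mr\le1$.

Let $g_1=\mathbb E[g\mid z_1]-(1-R)$. Take $\beta\in[0,1]$ and a centred function $f$ with $\mathbb Ef^2\le2r$. In the expansion of $\prod_i(\beta+f(z_i))$, the terms of degree at least two are centred and orthogonal. Their total variance is at most $e^{2mr}-1-2mr\le(2mr)^2$. Since $\mathrm{Var}(g)\le1/4$,

$$\Big|\mathbb E\Big[g\prod_i(\beta+f(z_i))\Big]-\beta^m(1-R)-m\beta^{m-1}\mathbb E[g_1f]\Big|\le mr.\tag{14}$$

For the upper bound, take any $w$ in the definition of $R^*(r)$. Put $f_0=w-1$ where $w\le1$, and $f_0=\ln w$ elsewhere. Then

$$\ln w\le f_0\le w-1,\qquad1+f_0>0,\qquad f_0^2\le2(w-1-\ln w).$$

Hence $-r\le\mathbb Ef_0\le0$ and $\mathbb Ef_0^2\le2r$. Apply (14) with $\beta=1+\mathbb Ef_0$ and $f=f_0-\mathbb Ef_0$. Since $w\ge\beta+f>0$,

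$$\mathbb E\Big[g\prod_iw(z_i)\Big]\ge1-R-\sigma\sqrt{2r}-2mr.$$

For the lower bound we may assume $\zeta=\mathbb Eg_1^2=\sigma^2/m^2>0$. Put $x=\sqrt{2r/\zeta}$, $y=x/(1+x)$ and $w=1-yg_1$. Then $\mathbb Ew=1$, and since $|g_1|\le1$,

$$-\mathbb E\ln w\le\frac{y^2\zeta}{2(1-y)}\le r.$$

By (14) with $\beta=1$ and $f=-yg_1$,

$$R^*(r)-R\ge my\zeta-mr\ge m\zeta(x-x^2)-mr=\sigma\sqrt{2r}-3mr.\qquad\square$$
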